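# KUHN–TUCKER'S THEOREM AND CONTINUOUS EXTENSION IN ORDER COMPLETE LATTICES THAT NEED NOT BE LOCALLY CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which objective spaces admit Kuhn–Tucker's theorem with continuous multipliers for equality constraints in an arbitrary locally convex space. We give a necessary and sufficient condition for order complete locally solid lattices that are L-convex and have the Fatou and Levi properties. The locally convex lattices in this class which admit the theorem are exactly the products of spaces whose cones have interior points. There are also examples which are not locally convex, and we find all of them among the modular sequence spaces with subadditive modular. In particular, $\ell(p_n)$, $0<p_n\leqslant1$, admits the theorem if and only if $\sum M^{-1/p_n}<\infty$ for some $M>1$.

## § 1. Introduction

Wang Susheng [1] proved a Kuhn–Tucker theorem for convex programs with objective values in an order complete ordered topological vector space $Y$. Its equality multiplier comes from [1, Theorem 5]: if the cone of $Y$ is normal and has an interior point, then continuous linear maps into $Y$ extend from subspaces of locally convex spaces. A remark in [1] examines whether the hypotheses on the objective and the constraint map are needed, but the interior point is not examined. Yet it forces $Y$ to be normable, while $Y$ is otherwise an arbitrary topological vector space. We therefore ask which spaces $Y$ satisfy the conclusion, and whether they must at least be locally convex.

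The closest earlier work concerns locally convex $Y$. The isometric extension problem goes back to Nachbin [2]. A Banach lattice which is injective as a Banach space is lattice isomorphic to an AM-space; see [3, 4]. Product decompositions of injective locally convex spaces are studied in [5, 6], and by [7] a complemented subspace of a product of Banach spaces need not be such a product. By [5], the only separable injective Fréchet spaces are $R^n$ and $R^{\mathbb N}$. Outside local convexity, Kalton [8] extended the Grothendieck–Krivine inequality to the quasi-Banach lattices that he called L-convex.

We use Kalton's condition for general locally solid topologies. In § 3 we characterize the extension property for L-convex lattices: with respect to normed spaces under the Levi property, and with respect to locally convex spaces under the Fatou and Levi properties. In § 4 we deduce that, within this class, Wang's hypothesis is necessary for locally bounded $Y$ and necessary up to products for locally convex $Y$. In § 5 we find separable complete metrizable lattices which have the property without being locally convex, and give an exact criterion for modular sequence spaces. In § 6 we show that the extension property is equivalent to Kuhn–Tucker's theorem.

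Three ideas are borrowed. Lemma 1 is a lattice version of Nikishin's randomization [9]. The use of Paley's inequality in Lemma 2 was suggested by the Pełczyński–Wojtaszczyk proof of Grothendieck's theorem (see [10]). The sufficiency proof in § 5 rests on Ball's plank theorem [11]. For earlier work on the spaces of § 5 and operators between them, see Simons [12] and Turpin [13].

## § 2. Definitions and Symbols

Vector spaces are real and topologies are Hausdorff. "Neighborhood" means neighborhood of $0$, and "bounded" means topologically bounded. A *disc* is a non-empty convex circled set.

Throughout, $Y$ is an order complete vector lattice with a vector topology having a basis of solid neighborhoods. Its cone $Y^+$ is then closed and normal, order intervals are bounded, and band projections are continuous [14]. The ideal generated by $u>0$ is identified with $C(\Omega)$, where $\Omega$ is compact and extremally disconnected and $u$ corresponds to $1$. Positively homogeneous expressions in finitely many vectors are computed pointwise in such an ideal.

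$Y$ has the *Levi property* if every bounded upward directed subset of $Y^+$ has a supremum. It has the *Fatou property* if it has a basis of solid neighborhoods $W$ such that $0\leqslant y_\alpha\uparrow y$ and $y_\alpha\in W$ imply $y\in W$.

**Definition 1.** *$Y$ is L-convex if for each neighborhood $W$ there are a solid neighborhood $V_0$ and $\varepsilon\in(0,1)$ such that*
$$0\leqslant y_j\leqslant u,\quad y_j\in V_0,\quad \frac{y_1+\dots+y_r}{r}\geqslant(1-\varepsilon)u\quad\Longrightarrow\quad u\in W.$$

For quasi-Banach lattices this is the definition of [8]. Every locally convex $Y$ is L-convex. So is every space with an F-norm $\rho(y)=\int\Phi(s,|y(s)|)\,d\mu$, where $\Phi(s,\cdot)$ is non-decreasing and subadditive. Indeed, for $\varepsilon=1/4$, at least half of the $y_j(s)$ are $\geqslant u(s)/2$, so $\rho(u)\leqslant4\max\rho(y_j)$. This includes $L^p[0,1]$ for $0\leqslant p<1$.

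**Definition 2.** *$Y$ has property $(E)$ if every continuous linear map into $Y$ from a subspace of a locally convex space $X$ has a continuous linear extension to $X$. It has $(E_0)$ if this holds for all normed $X$.*

**Definition 3.** *A disjoint family $(u_\alpha)$ in $Y^+$ is vanishing if each neighborhood contains the band generated by all but finitely many of the $u_\alpha$.*

For a vanishing family and arbitrary numbers $t_\alpha\geqslant0$, the finite sums $\sum t_\alpha u_\alpha$ form a bounded set. Hence $\sup t_\alpha u_\alpha$ exists when $Y$ has the Levi property.

We use Kantorovich's theorem: a linear map into $Y$, dominated on a subspace by a sublinear map $p:X\to Y$, has a linear extension dominated by $p$. We also use two published results.

*Paley's inequality* [15]. There is a constant $C$ such that every trigonometric polynomial $x$ with $\hat x(l)=0$ for $l<0$ satisfies
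$$\Big(\sum_{j\geqslant1}|\hat x(2^j)|^2\Big)^{1/2}\leqslant C\|x\|_1 .$$
Integrals over the circle are normalized.

*Ball's theorem* [11]. Let $(a_{mn})$ be a real square matrix with unit diagonal, and let $w_m\geqslant0$, $\sum w_m<1$. Then there are $\lambda_n$ with $\sum|\lambda_n|\leqslant1$ and $|\sum_n a_{mn}\lambda_n|\geqslant w_m$ for every $m$.

## § 3. Basic Theorems

**Lemma 1.** *Let $Y$ be L-convex and $W$ a neighborhood. There is a neighborhood $V$ such that, for every disc $D\subset V$ and all $d_1,\dots,d_n\in D$,*

a) *$\bigvee_j a_j|d_j|\in W$ whenever $a_j\geqslant0$ and $\sum a_j\leqslant1$;*

b) *$\big(\frac1n\sum_j|d_j|^{1/2}\big)^2\in W$.*

*In particular, for a bounded disc $D$ all these vectors form a bounded set.*

*Proof* Take $V_0,\varepsilon$ from Definition 1. Suppose that $u\geqslant0$ and that $z$ is chosen uniformly from a finite list of vectors of $V_0$, all lying with $u$ in an ideal $C(\Omega)$. Applying the definition to the vectors $|z|\wedge u$ gives
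$$\Pr\{|z(\omega)|<u(\omega)\}\leqslant\varepsilon\ \ \text{for all }\omega\in\Omega\quad\Longrightarrow\quad u\in W.\tag{1}$$

a) Fix an integer $L\geqslant1/\varepsilon$ and take $2LV\subset V_0$. Let the $\xi_j$ be independent and uniform on $\{1/L,2/L,\dots,1\}$. Put
$$u=\bigvee_j a_j|d_j|,\qquad z=2L\sum_j\xi_ja_jd_j\in V_0 .$$
If $u(\omega)>0$, choose $j$ with $a_j|d_j(\omega)|=u(\omega)$ and fix the other random variables. The $L$ possible values of $z(\omega)$ are spaced $2u(\omega)$ apart, so at most one has modulus below $u(\omega)$. Thus (1) applies.

b) Fix $c\in(0,1)$ with $\exp(1-c^{-1/2})\leqslant\varepsilon$, and take $V$ so that a) also holds for the neighborhood $(c/2)V_0$. Let $u$ be the vector in b). Choose an integer $M\geqslant nc^{-1/2}$ and independent indices $j_1,\dots,j_M$, uniform on $\{1,\dots,n\}$. Since $\sum m^{-2}<2$,
$$z=c^{-1}\bigvee_{m\leqslant M}m^{-2}|d_{j_m}|\in V_0 .$$

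Fix $\omega$ with $u(\omega)>0$ and put $r_j=(|d_j(\omega)|/(cu(\omega)))^{1/2}$. The mean of the $r_j$ is $c^{-1/2}$, so each $r_j\leqslant M$. If $\pi_m$ is the proportion of indices with $r_j\geqslant m$, then
$$\sum_{m\leqslant M}\pi_m=\frac1n\sum_j\lfloor r_j\rfloor\geqslant c^{-1/2}-1 .$$
Therefore $\Pr\{z(\omega)<u(\omega)\}=\prod_m(1-\pi_m)\leqslant\varepsilon$, and (1) applies again.

The last assertion follows by homogeneity.

**Lemma 2.** *Let $Y$ be L-convex with $(E_0)$, and let $d_1,d_2,\dots\in Y^+$. If the set*
$$\Big\{\bigvee_{j\leqslant n}|b_j|d_j\ \Big|\ n\in\mathbb N,\ \|b\|_2\leqslant1\Big\}$$
*is bounded, then so is $\{\bigvee_{j\leqslant n}d_j\mid n\in\mathbb N\}$.*

*Proof* Otherwise there are a solid neighborhood $W$ and integers $n_k$ with
$$u_k=\bigvee_{j\leqslant n_k}d_j\notin4^kW,\qquad k\geqslant1 .$$
Using band projections, write $u_k=\sum_{j\leqslant n_k}y_{kj}$ with disjoint terms satisfying $0\leqslant y_{kj}\leqslant d_j$.

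Let $X$ be the real space of finitely supported sequences $x=(x_k)$ of complex trigonometric polynomials, with norm $\sum\|x_k\|_1$. Let $X_0$ be the subspace where $\hat x_k(l)=0$ for all $k$ and all $l<0$. On $X_0$ define
$$Tx=\sum_k2^{-k}\sum_{j\leqslant n_k}\operatorname{Re}\hat x_k(2^j)\,y_{kj}.$$
Put $b_j=\max_k|\hat x_k(2^j)|$. Then $|Tx|\leqslant\bigvee_{j\leqslant n}b_jd_j$ for large $n$, and $\|b\|_2\leqslant C\|x\|$ by Paley's inequality. So $T$ is continuous. Let $S:X\to Y$ be a continuous extension. The image $D$ of the unit ball under $S$ is a bounded disc.

Fix $k$, let $S_k$ be the restriction of $S$ to the $k$-th summand, and put $N=2^{n_k+1}$. The translated Fejér kernels
$$K_t(s)=\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{il(s+t)}$$
have norm $1$. The polynomials of degree less than $N$ form a finite dimensional space. Hence their images under $S_k$ lie, with the $y_{kj}$, in one ideal $C(\Omega)$. For $\omega\in\Omega$,
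$$\psi_\omega(x)=(S_kx)(\omega)-i\,(S_k(ix))(\omega)$$
is complex linear on these polynomials.

Suppose $u_k(\omega)>0$. Exactly one $j$ has $y_{kj}(\omega)\neq0$, and $\psi_\omega(x)=2^{-k}u_k(\omega)\hat x(2^j)$ when $x$ has no negative frequencies. Consequently the polynomial $Q_\omega(t)=\psi_\omega(K_t)$ has highest frequency $2^j$, with coefficient at least $2^{-k-1}u_k(\omega)$. This coefficient is the constant term of $e^{-i2^jt}Q_\omega(t)$, a polynomial in $e^{-it}$. By subharmonicity,
$$\int|Q_\omega|^{1/2}\geqslant\big(2^{-k-1}u_k(\omega)\big)^{1/2}.$$

The polynomials $Q$ of degree less than $N$ with $\int|Q|^{1/2}=1$ form a compact set. So sufficiently fine equally spaced points $t_1,\dots,t_r$ satisfy
$$\frac1r\sum_m|Q(t_m)|^{1/2}\geqslant\frac12\int|Q|^{1/2}$$
for every $Q$ of degree less than $N$. List the vectors $S_kK_{t_m}$ and $S_k(iK_{t_m})$ as $z_1,\dots,z_{2r}\in D$. The last two inequalities give, at every point of $\Omega$,
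$$\Big(\frac1{2r}\sum_m|z_m|^{1/2}\Big)^2\geqslant2^{-k-5}u_k .$$
By Lemma 1 the sequence $(2^{-k}u_k)$ is bounded. This contradicts $2^{-k}u_k\notin2^kW$.

**Theorem 1.** *Let $Y$ be L-convex. If $Y$ has $(E_0)$, then for every bounded disc $D$ the set*
$$\{|d_1|\vee\dots\vee|d_n|\mid n\in\mathbb N,\ d_j\in D\}$$
*is bounded. If $Y$ has the Levi property, then $(E_0)$ holds if and only if every bounded disc is order bounded.*

*Proof* Assume $(E_0)$. Unboundedness is witnessed by countably many vectors, so it suffices to treat one sequence $(d_j)$ in $D$. For $b\in\ell_2$ put $m_n(b)=\bigvee_{j\leqslant n}|b_jd_j|$. By the Cauchy–Schwarz inequality and Lemma 1 a), the sequence $(|b_jd_j|)$ satisfies the hypothesis of Lemma 2. Thus $\{m_n(b)\mid n\in\mathbb N\}$ is bounded for each $b$.

Let $W$ be a solid neighborhood and $V$ a closed circled one with $V+V\subset W$. The closed sets $\{b\mid m_n(b)\in rV\text{ for all }n\}$, $r\in\mathbb N$, cover $\ell_2$. One of them contains a closed ball, say with centre $b_0$ and radius $\eta>0$. For $\|b\|_2\leqslant\eta$,
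$$m_n(b)\leqslant m_n(b_0+b)+m_n(b_0)\in rW .$$
So $(|d_j|)$ itself satisfies the hypothesis of Lemma 2, and the first assertion follows. With the Levi property, $D$ is then order bounded.

Conversely, suppose bounded discs are order bounded. A continuous linear map $T$ on a subspace of a normed space then satisfies $Tx\leqslant\|x\|u$ for some $u\geqslant0$. Kantorovich's theorem gives an extension $S$ with $|Sx|\leqslant\|x\|u$, and $S$ is continuous.

**Theorem 2.** *Let $Y$ be L-convex with the Fatou and Levi properties. Then $Y$ has $(E)$ if and only if the following holds: for every continuous linear map $T$ from a locally convex space $X_0$ into $Y$, there are a vanishing family $(u_\alpha)$ and continuous seminorms $q_\alpha$ on $X_0$ such that*
$$|Tx|\leqslant\sup_\alpha q_\alpha(x)u_\alpha,\qquad\forall x\in X_0.\tag{2}$$

*Proof* $\Leftarrow$: Let $X_0$ be a subspace of a locally convex space $X$. Enlarging the $q_\alpha$, we may take them to be continuous seminorms on $X$. Then $p(x)=\sup q_\alpha(x)u_\alpha$ exists and is sublinear on $X$. Given a neighborhood $V$, there is a finite set $F$ with
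$$p(x)-\sum_{\alpha\in F}q_\alpha(x)u_\alpha\in V,\qquad\forall x\in X.$$
So $p$ is continuous at $0$. Kantorovich's theorem gives an extension $S$ with $|Sx|\leqslant p(x)$, which is continuous.

$\Rightarrow$: Embed $X_0$ in a product $X=\prod_{j\in J}X_j$ of normed spaces, and extend $T$ to a continuous $S:X\to Y$. By Theorem 1,
$$v_j=\sup\{|Sx|\mid x\in X_j,\ \|x\|\leqslant1\}$$
exists. Let $B_j$ be the band generated by $v_j$, which is also the band generated by $S(X_j)$. For finite $F\subset J$, let $N_F$ be the band generated by the $B_j$ with $j\notin F$.

We claim that every neighborhood $W$ contains some $N_F$. We may take $W$ as in the Fatou property. Choose $V$ by Lemma 1. By continuity there is a finite $F$ such that the linear subspace
$$L=S\{x\mid x_j=0\text{ for }j\in F\}$$
lies in $V$. For $d_1,\dots,d_n\in L$, apply Lemma 1 a) to the vectors $nd_j$ with $a_j=1/n$. This gives $\bigvee|d_j|\in W$. Hence $W$ contains the ideal generated by $L$, and so also the band generated by $L$. This band contains $N_F$, which proves the claim.

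For finite $G\subset J$, including $G=\emptyset$, let $P_G$ be the projection onto the band
$$C_G=N_G^{\perp}\cap\bigcap_{j\in G}B_j .$$
If $G\not\subset F$, then $C_G\subset N_F$. In particular the $C_G$ are pairwise disjoint. Splitting $N_F^\perp$ by the finitely many bands $B_j$, $j\in F$, gives $N_F^\perp=\bigoplus_{G\subset F}C_G$. The claim implies $\bigcap_FN_F=\{0\}$, so $|y|=\sup_G|P_Gy|$ for every $y\in Y$.

Put $u_G=P_G\sum_{j\in G}v_j$ and $q_G(x)=\sum_{j\in G}\|x_j\|$. Each $N_F$ contains all but finitely many $u_G$, so $(u_G)$ is vanishing. Finitely supported vectors are dense in $X$, and $P_GS$ is zero on $X_j$ for $j\notin G$. Therefore
$$|P_GSx|=\Big|\sum_{j\in G}P_GSx_j\Big|\leqslant q_G(x)u_G .$$
Taking the supremum over $G$ yields (2).

## § 4. Special Classes of Spaces

**Theorem 3.** *Let $Y$ be locally convex with the Fatou and Levi properties. Then $Y$ has $(E)$ if and only if it is isomorphic, as a topological vector lattice, to a product of order complete locally solid lattices whose cones have interior points.*

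*Proof* For such a product, apply [1, Theorem 5] in each coordinate.

Conversely, apply Theorem 2 to the identity of $Y$. Let $P_\alpha$ be the projection onto the band $B_\alpha$ generated by $u_\alpha$. By (2), $|P_\alpha y|\leqslant q_\alpha(y)u_\alpha$. Hence $[-u_\alpha,u_\alpha]$ is a neighborhood in $B_\alpha$, and $u_\alpha$ is interior to the cone of $B_\alpha$.

The map $y\mapsto(P_\alpha y)$ is a continuous lattice homomorphism into $\prod B_\alpha$, and it is injective by (2). It is onto, since any positive vectors $y_\alpha\in B_\alpha$ have the upper bound $\sup q_\alpha(y_\alpha)u_\alpha$. For each neighborhood $V$ there is a finite $F$ with $y-\sum_{\alpha\in F}P_\alpha y\in V$ for all $y$. So the inverse map is continuous.

**Remark.** The Levi property cannot be omitted: the kernel in $\ell_\infty$ of a free ultrafilter limit is complemented, so it has $(E)$, but it is normed and has no order unit. Also, $(E_0)$ is strictly weaker than $(E)$. The space of rapidly decreasing sequences has $(E_0)$ by Theorem 1 and fails $(E)$ by Theorem 3.

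For metrizable $Y$, we fix a basis $(V_k)_{k\geqslant0}$ of solid neighborhoods with $V_{k+1}+V_{k+1}\subset V_k$.

**Theorem 4.** *Let $Y$ be metrizable and L-convex with $(E_0)$. Then:*

a) *The continuous lattice homomorphisms $Y\to R$ separate points.*

b) *If $Y$ is locally bounded and has the Levi property, then $\operatorname{int}Y^+\neq\emptyset$.*

*Proof* If $D_k\subset V_k$ are bounded discs, then $\bigcup_n(D_1+\dots+D_n)$ is a disc. It is bounded, since it lies in $D_1+\dots+D_m+V_m$ for every $m$. By Theorem 1,
$$\{|d_1|\vee\dots\vee|d_n|\mid n,k\geqslant1,\ d_1,\dots,d_n\in D_k\}\ \text{ is bounded.}\tag{3}$$
Moreover, if $y_j\geqslant0$ and $\sum|a_j|\leqslant1$, then
$$\Big|\sum a_jy_j\Big|\leqslant\frac1m\sum y_j+\sum_{|a_j|>1/m}y_j,\tag{4}$$
where the last sum has fewer than $m$ terms.

a) Let $u>0$ generate the ideal $C(\Omega)$. Suppose that for every $\omega\in\Omega$ and every neighborhood $V$ there is a clopen $A\ni\omega$ with $1_A\in V$. By compactness, $u$ is then a finite disjoint sum $\sum y_j$ with all terms in any prescribed neighborhood. Given $k$, choose $m$ with $(k/m)u\in V_{k+1}$. By (4), sufficiently small $y_j$ give
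$$D_k=\Big\{k\sum a_jy_j\ \Big|\ \sum|a_j|\leqslant1\Big\}\subset V_k .$$
Now (3) says that $(ku)$ is bounded, which is impossible.

So there are $\omega$ and a solid neighborhood $V$ with $1_A\notin V$ for all clopen $A\ni\omega$. For $y\geqslant0$ put $\psi(y)=\sup_n(y\wedge nu)(\omega)$. Then $\psi\leqslant1$ on $V\cap Y^+$. Since $\psi$ is additive and positively homogeneous and preserves $\wedge$, it extends to a continuous lattice homomorphism. It satisfies $\psi(u)=1$.

b) The topology is given by a lattice quasi-norm with $\|y+z\|\leqslant\kappa(\|y\|+\|z\|)$. There is a constant $K$ such that
$$\Big\|\sum y_j\Big\|\leqslant K\sup\Big\{\Big\|\sum a_jy_j\Big\|\ \Big|\ \sum|a_j|\leqslant1\Big\}$$
for all finite disjoint families in $Y^+$. Otherwise, rescaled counterexamples would contradict (3).

Fix $m\geqslant2\kappa K$. If all $\|y_j\|\leqslant1$, then (4) gives $\|\sum y_j\|\leqslant\frac12\|\sum y_j\|+K'$, where $K'$ depends only on $\kappa,K,m$. Every finite supremum of positive vectors is a disjoint sum of smaller ones. So the finite suprema from the positive unit ball form a bounded set. By the Levi property the unit ball has an upper bound, and this is an interior point of $Y^+$.

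For function spaces, the condition of Theorem 2 can be stated inside $Y$.

**Theorem 5.** *Let $Y$ be an ideal of $L^0(\mu)$, with $\mu$ $\sigma$-finite, carrying a metrizable L-convex topology with the Fatou and Levi properties. Then $Y$ has $(E)$ if and only if for each neighborhood $W$ there is a neighborhood $V$ such that every disc $D\subset V$ satisfies*
$$D\subset[-u,u]+N\quad\text{for some }u\in Y^+\text{ and some band }N\subset W.\tag{5}$$

*Proof* Choose the $V_k$ as in the Fatou property.

$\Leftarrow$: Let $T:X_0\to Y$ be continuous and linear, with $X_0$ locally convex. For $k\geqslant1$ there are continuous seminorms $q_k$, vectors $v_k\geqslant0$ and bands $N_k\subset V_k$ with
$$T\{q_k\leqslant1\}\subset[-v_k,v_k]+N_k .$$
Let $M_0=Y$, and for $k\geqslant1$ let $M_k$ be the band generated by the $N_l$, $l\geqslant k$. The Fatou property gives $M_{k+1}\subset V_k$. If $P_k$ projects onto $M_{k-1}\cap M_k^\perp$, then $|P_kTx|\leqslant q_k(x)P_kv_k$. The family $(P_kv_k)$ is vanishing and $\bigcap M_k=\{0\}$, so (2) holds.

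$\Rightarrow$: Suppose that, for some $W$, there are discs $D_k\subset V_k$ $(k\geqslant1)$ violating (5). Condition (5) depends only on the essential supremum of $\{|d|\mid d\in D\}$, which is attained by a countable subfamily. We may therefore take $D_k$ to be the disc generated by a sequence $(d_{kl})_l$.

Let $X_0$ be the space of finitely supported real arrays, and put $Ta=\sum a_{kl}d_{kl}$. For each $j\geqslant1$ choose numbers $0<\eta^j_{kl}\leqslant1/j$, decreasing in $j$, such that $|a_{kl}|\leqslant\eta^j_{kl}$ for all $k,l$ implies $Ta\in V_j$. For this it suffices to enumerate the pairs $(k,l)$ and place the $r$-th term in $V_{j+r}$. The decreasing absorbing discs
$$U_j=\Big\{a\ \Big|\ \sum_l|a_{kl}|\leqslant1\text{ for all }k;\ \ |a_{kl}|\leqslant\eta^j_{kl}\text{ for }k\leqslant j\Big\}$$
define a Hausdorff locally convex topology on $X_0$. Since $TU_j\subset V_j+V_j$, the map $T$ is continuous.

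By Theorem 2, some $TU_j$ satisfies (5). But $TU_j\supset D_{j+1}$, a contradiction.

## § 5. Modular Sequence Spaces

Let $\Phi_n:[0,\infty)\to[0,\infty)$ be continuous, non-decreasing, subadditive, and zero exactly at $0$. Put
$$\rho(y)=\sum_n\Phi_n(|y_n|),\qquad \ell(\Phi_n)=\{y\in R^{\mathbb N}\mid\rho(y)<\infty\}.$$
With the F-norm $\rho$, this is a separable complete metrizable lattice. It is order complete and L-convex, and monotone convergence gives the Fatou and Levi properties. Write $e_n$ for the unit vectors and $\Phi_n(\infty)=\sup\Phi_n$.

**Theorem 6.** *The following conditions are equivalent:*

1) *$\ell(\Phi_n)$ has $(E)$;*

2) *$\ell(\Phi_n)$ has $(E_0)$;*

3) *there are $K\geqslant1$, $\delta>0$ and $c_n\geqslant0$ with $\sum c_n<\infty$ such that*
$$\Phi_n(t)\leqslant K\,\Phi_n\big(t\,\Phi_n(t)\big)+c_n\quad\text{whenever }\Phi_n(t)\leqslant\delta .$$

*Proof* 1) $\Rightarrow$ 2) is trivial.

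2) $\Rightarrow$ 3): Suppose 3) fails. With $\sup\emptyset=0$, put
$$c_n^k=\sup\{\Phi_n(t)\mid 2^k\Phi_n(t\Phi_n(t))<\Phi_n(t)\leqslant1\}.$$
Then $\sum_nc_n^k=\infty$ for every $k$. So there are disjoint finite sets $I_k$ and numbers $b_n>0$, $n\in I_k$, such that $s_n=\Phi_n(b_n)$ satisfies
$$\Phi_n(s_nb_n)<2^{-k}s_n,\qquad1\leqslant\sum_{n\in I_k}s_n\leqslant2 .$$
Let $D$ be the disc generated by all the vectors $b_ne_n$. If $\sum|a_n|\leqslant1$, subadditivity gives
$$\sum_{n\in I_k}\Phi_n(|a_n|b_n)\leqslant\sum_{n\in I_k}\Big(1+\frac{|a_n|}{s_n}\Big)\Phi_n(s_nb_n)\leqslant3\cdot2^{-k}.$$
Thus $D$ is coordinatewise bounded with uniformly small tails, so it is bounded. It is not order bounded, since $\sum\Phi_n(b_n)=\infty$. This contradicts Theorem 1.

3) $\Rightarrow$ 1): We may assume $\delta<1$. Choose $n_0$ with $\sum_{n>n_0}c_n\leqslant\delta/3$. Let $T$ be a continuous linear map from a locally convex space into $\ell(\Phi_n)$. Choose a continuous seminorm $q$ such that $\rho\leqslant\delta/(3K)$ on the disc $D=T\{q\leqslant1\}$. Put $\beta_n=\sup_{y\in D}|y_n|\in[0,\infty]$. We claim that
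$$\sum_{n>n_0}\Phi_n(\beta_n)\leqslant\delta.\tag{6}$$

If not, continuity gives a finite set $I$ of indices greater than $n_0$ and numbers $0<b_n<\beta_n$ with $\sum_I\Phi_n(b_n)=\delta$. Choose $d^n\in D$ with $n$-th coordinate $b_n$. Apply Ball's theorem to the matrix $(d^n_m/b_m)_{m,n\in I}$, with $w_m=\Phi_m(b_m)$. We obtain $y=\sum\lambda_nd^n\in D$ with $|y_m|\geqslant b_m\Phi_m(b_m)$ for all $m\in I$. By 3),
$$\delta=\sum_{m\in I}\Phi_m(b_m)\leqslant K\rho(y)+\frac\delta3\leqslant\frac{2\delta}3 .$$
This contradiction proves (6).

Let $A=\{n\mid n\leqslant n_0\text{ or }\beta_n=\infty\}$. Let $u$ have coordinates $\beta_n$ off $A$ and $0$ on $A$. By (6), $u\in\ell(\Phi_n)$ and $\sum_{n\in A,\,n>n_0}\Phi_n(\infty)<\infty$. Hence $u$ and the $e_n$, $n\in A$, form a vanishing family. Coordinatewise,
$$|Tx|\leqslant q(x)u+\sum_{n\in A}|(Tx)_n|e_n .$$
This is (2), so Theorem 2 gives $(E)$.

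**Corollary.** a) *For $0<p_n\leqslant1$, the space $\ell(p_n)=\{y\mid\sum|y_n|^{p_n}<\infty\}$ has $(E)$ if and only if $\sum M^{-1/p_n}<\infty$ for some $M>1$.*

b) *If all $\Phi_n=\Phi$, the Orlicz space $\ell(\Phi)$ has $(E)$ if and only if $\Phi(t)=O(\Phi(t\Phi(t)))$ as $t\to0$.*

c) *The spaces in* a) *and* b) *which have $(E)$ are not locally convex, and their cones have empty interior.*

*Proof* a) With $s=t^{p_n}$, condition 3) reads $s\leqslant Ks^{1+p_n}+c_n$ for $0\leqslant s\leqslant\delta$. This inequality holds with $K=M$ and $c_n=M^{-1/p_n}$. Conversely, take $M=\max(2K,1/\delta)$ and $s=M^{-1/p_n}$. Then $M^{-1/p_n}\leqslant2c_n$.

b) Let $n\to\infty$ in 3). For the converse take $c_n=0$.

c) In an infinite dimensional band, any positive vector can be moved out of the cone by an arbitrarily small change in one distant coordinate. So the cone of such a band has empty interior. By Theorem 3, a locally convex $\ell(\Phi_n)$ with $(E)$ is therefore the product of finite dimensional bands, and equals $R^{\mathbb N}$. But the spaces in a) and b) do not contain $(1,1,\dots)$.

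For example, $\ell(1/n)$ has $(E)$. For a second example let $0<\alpha<1$, and put $\Phi(t)=\exp(-(\log1/t)^\alpha)$ for $0<t\leqslant1/e$, with $\Phi$ constant afterwards. It is subadditive because $\Phi(t)/t$ decreases. With $L=\log1/t$,
$$\log\frac{\Phi(t)}{\Phi(t\Phi(t))}=(L+L^\alpha)^\alpha-L^\alpha\sim\alpha L^{2\alpha-1}.$$
So $\ell(\Phi)$ has $(E)$ exactly when $\alpha\leqslant1/2$.

## § 6. Kuhn–Tucker's Theorem

Let $X$ be a topological vector space, $Y_1$ an ordered topological vector space, and $Y_2$ a locally convex space. Let $f:X\to Y$ and $g:X\to Y_1$ be continuous and convex. Let $h:X\to Y_2$ be continuous, affine, and open onto its range. We call the program *regular* if some $x_0$ satisfies $-g(x_0)\in\operatorname{int}Y_1^+$ and $h(x_0)=0$, and the value
$$v=\inf\{f(x)\mid g(x)\leqslant0,\ h(x)=0\}$$
exists in $Y$.

**Theorem 7.** *$Y$ has $(E)$ if and only if every regular program admits continuous linear maps $T:Y_1\to Y$ and $M:Y_2\to Y$, with $T\geqslant0$, such that*
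$$f(x)+Tg(x)+Mh(x)\geqslant v,\qquad\forall x\in X.\tag{7}$$
*The same holds for $(E_0)$ when $Y_2$ is restricted to normed spaces.*

*Proof* $\Leftarrow$: Let $S:X_0\to Y$ be continuous and linear on a subspace of $Y_2$. Take $X=X_0$, $f=-S$, $Y_1=R$, $g=-1$, and let $h$ be the inclusion. Then (7) gives $(M-S)x\geqslant T(1)\geqslant0$ for all $x\in X_0$. So $M$ extends $S$.

$\Rightarrow$: We follow the method of [1], and may assume $x_0=0$. Put $Z=h(X)$, and consider the convex set
$$A=\{((z_1,h(x)),y)\mid x\in X,\ g(x)\leqslant z_1,\ f(x)-v\leqslant y\}\subset(Y_1\times Z)\times Y .$$
If $(0,y)\in A$, then $y\geqslant0$. The projection of $A$ on $Y_1\times Z$ is absorbing, because
$$g(tx)\leqslant g(0)+t(g(x)-g(0))\leqslant tz_1$$
for small $t>0$. Given $z$, choose $(-tz,y')\in A$ with $t>0$. By convexity, every $(z,y)\in A$ has $y\geqslant-y'/t$.

These are the three hypotheses of [1, Theorem 1], which gives a linear $\Lambda$ with $\Lambda z+y\geqslant0$ on $A$. Writing $\Lambda=(T,M_0)$, we have
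$$f(x)+Tz_1+M_0h(x)\geqslant v\quad\text{whenever }z_1\geqslant g(x).$$
Since $Y$ is Archimedean, $T\geqslant0$. It maps the neighborhood $[g(0),-g(0)]$ into an order interval, so it is continuous.

Thus $F=f+Tg-v$ is continuous, and $|M_0h(x)|\leqslant|F(x)|+|F(-x)|$. Let $W,V$ be solid neighborhoods with $V+V+V\subset W$. Choose $t\in(0,1]$ with $2tF(0)\in V$, and a circled neighborhood $U$ with $F(U)-F(0)\subset V$. Then $M_0h(tU)\subset W$. As $h(tU)$ is a neighborhood in $Z$, the map $M_0$ is continuous. Any continuous extension $M$ of $M_0$ to $Y_2$ satisfies (7).

Theorems 1–6 therefore describe, under their stated hypotheses, the objective spaces in which Kuhn–Tucker's theorem holds.

**Remark.** Continuity of $g$ is not assumed in [1, Theorem 8], but it cannot simply be dropped. Let $\psi$ be a discontinuous linear form on a normed space, and take $f(z,t)=t$, $g(z,t)=\psi(z)-t$, $h(z,t)=z$. Then (7) forces $T=1$ and $M=-\psi$.

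L-convexity enters the proofs only through Lemma 1. We do not know whether Theorem 1 holds without it, even for quasi-Banach lattices.
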